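# A Variance Threshold for the Max k-Armed Bandit Problem with Local Heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the max $k$-armed bandit problem when the arms are *local* randomized heuristics. The payoff counts satisfied constraints, the outcome of each constraint depends on at most $d$ independent random seeds, and each seed affects at most $d$ constraints. No model for the tails is assumed. Suppose that every arm has variance at least $d^{O(1)}\ln n$, and that the budget of $n$ pulls allows $\exp(O(\ln^2(d\ln n)))$ pulls per arm. We give a strategy that sees only payoffs and comes within $O(\sigma_{\max}(\ln n)^{-3/2})$ of the best adaptive strategy that knows the distributions, where $\sigma_{\max}$ is the largest standard deviation. For fixed $d\ge3$, both conditions are of the right order. At variance about $\frac14\log_2 n$, no strategy has vanishing regret, even with two arms. At variance a large constant times $\ln n$, vanishing regret requires $\exp(\Omega((\ln\ln n)^2))$ pulls per arm.

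**Keywords:** max $k$-armed bandit problem, local algorithms, rare events, PAC bounds

## 1 Introduction

A player facing $k$ slot machines may pull their arms $n$ times in total. Each pull gives an independent draw from that arm's unknown distribution, and in the max $k$-armed bandit problem only the largest draw counts. Cicirello and Smith [7] introduced the problem to model the choice among randomized heuristics for a combinatorial problem. A pull is one run of a heuristic, and the payoff is, for example, the number of constraints that the run satisfies.

The best of $n$ draws is governed by events of probability about $1/n$, which a short exploration phase never sees. Streeter and Smith [20] overcame this by assuming generalized extreme value (GEV) payoffs. Later work weakened that assumption, but still placed conditions on the unobserved tail. Such conditions fit the original application poorly: a count of satisfied constraints has finite support, so it lies in no extreme value domain of attraction. Yet with no assumptions at all, no strategy can keep up with the best arm [15].

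This paper derives guarantees from the way the heuristics are built.

### 1.1 Summary of Results

We consider $d$-local payoffs (defined in §2). On bounded-degree constraint problems, these include the payoffs of independent randomized rounding followed by a bounded number of parallel rounds of local search. Our bounds are uniform over instances, so the size of the combinatorial problem may grow with $n$.

- **Above the threshold, the problem is solvable** (Theorem 1, Corollary 1). Suppose all variances are at least $d^{O(1)}\ln n$ and $n/k\ge\exp(O(\ln^2(d\ln n)))$. Up to an additive $\sigma_{\max}/n$, our strategy does as well in $n$ pulls as any strategy that knows the distributions can do in $(1-o(1))n$ pulls. Its regret is $O(\sigma_{\max}(\ln n)^{-3/2})$.

- **Below the threshold, it is not** (Theorem 3). For every $k\ge2$ and large $n$, every strategy loses a constant amount to the best single arm on some instance with 3-local arms of variance $\frac14\log_2n+O(1)$.

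- **The cost per arm is quasi-polylogarithmic** (Corollary 1, Theorem 4). Fix $d$, and let the variances be large constant multiples of $\ln n$. The budget per arm needed for vanishing regret is then $\exp(\Theta((\ln\ln n)^2))$.

The strategy estimates every tail probability down to $1/n$ within a factor $1\pm\epsilon$, and we also determine the cost of that task (Corollary 2). Fix $d$, $\beta>1$ and a small $\epsilon$. For variance at least $(\ln n)^\beta$, it takes $\Theta((\ln n)^{\lfloor2\beta/(\beta-1)\rfloor})$ draws.

### 1.2 Related Work

Beyond the GEV case [20], guarantees are known for second-order Pareto arms [1, 6], exponential or polynomial tails [5], instances with a dominating tail [4], and arms with a known lower bound on the tail [8]. The poor fit of the GEV model in practice motivated the distribution-free heuristic of [21]. Nishihara, Lopez-Paz and Bottou [15] pointed out that the best adaptive strategy can beat every single arm. Our upper bounds use the adaptive benchmark, and our lower bounds hold even against the best single arm.

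We borrow several techniques. Approximating the logarithm of a zero-free generating function by its Taylor polynomial is Barvinok's method [2]. Barvinok [3] also proved zero-freeness for our class of payoffs, on a larger disc than we use. Jain, Perkins, Sah and Sawhney [14] combined this method with Fourier inversion and the conditioning argument of Dobrushin and Tirozzi [10]. These algorithms are given a description of the model, whereas ours sees only payoffs.

Expanding tails in cumulants is classical [18], and physicists have extrapolated from measured cumulants [13]. The empirical generating function itself fails beyond the range of the sample [17]. Diakonikolas, Kane and Stewart [9] used the concentration of the Fourier transform near rational frequencies to learn sums of independent integer variables. Their error is in total variation, which gives no relative accuracy on rare events.

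The main structural ingredient that we have not found elsewhere is Proposition 1(c). It lets us extrapolate periodic effects, such as a preference for even payoffs, into the tail.

### 1.3 Notation

Throughout, $d\ge2$, $n\ge8$ and $L=\ln n$. For a payoff $X$ with mean $\mu$ and variance $\sigma^2>0$, let
$$T(x)=\mathbb P[X\ge x],\quad M(w)=\mathbb E[e^{wX}],\quad\Lambda=\ln M,\quad R_\tau(w)=\frac{M(w+\mathrm i\tau)}{M(w)}.$$
For real $\theta$, the measure $\mathbb P_\theta$ has density $e^{\theta X}/M(\theta)$ with respect to $\mathbb P$. Let
$$\mathcal F=\{2\pi p/q:p,q\in\mathbb Z,\ 1\le q\le d\},\qquad\mathcal F_0=\mathcal F\cap[0,2\pi).$$
Then $|\mathcal F_0|\le d^2$, and distinct points of $\mathcal F$ are at least $2\pi/d^2$ apart.

The positive quantities $C$ and $c$ depend only on $d$ and may change from one use to the next. Both $C$ and $1/c$ are at most a fixed power of $d$. We set $A=d^a$, where $a$ is a sufficiently large absolute constant. It is chosen last, so $C$ and $c$ never depend on it.

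## 2 Local Payoffs

**Definition (local payoff).** *A random variable $X$ is* $d$-local *if $X=Y_1+\dots+Y_N$, where the* terms *$Y_b$ are $\{0,1\}$-valued functions of finitely many independent* seeds *$U_v$, each term reads at most $d$ seeds, and each seed is read by at most $d$ terms.*

The seeds may have arbitrary distributions. The following propositions contain everything that our strategy needs from locality. Neither involves $N$.

**Proposition 1.** *There is an $r\le1$, depending only on $d$ and with $1/r\le d^{O(1)}$, such that every $d$-local $X$ has the following properties.*

*(a) For complex $|w|\le r$, we have $M(w)\ne0$, $|\Lambda'''(w)|\le C\sigma^2$ and $|\Lambda''(w)-\sigma^2|\le\sigma^2/4$. In particular, $|\Lambda(w)-\mu w|\le\frac58\sigma^2|w|^2$.*

*(b) For $0\le\theta\le r$ and real $\tau$,*
$$|M(\theta+\mathrm i\tau)|\le M(\theta)\exp\left(-c\sigma^2\operatorname{dist}(\tau,\mathcal F)^2\right).$$

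*(c) For $\tau\in\mathcal F$ and complex $|w|\le r$, we have $|R_\tau(w)|\le1$.*

*Proof.* See Appendix A. □

Define
$$B(\theta,x)=\frac{M(\theta)e^{-\theta x}}{\sigma\theta},\qquad x^+=\mu+4\sigma\sqrt L.$$

**Proposition 2.** *Let $X$ be $d$-local.*

*(a) Let $x=\mu+y\sigma$ with $1\le y\le c\sigma$. Then $\Lambda'(\theta_x)=x$ for some $\theta_x\in[\frac{4y}{5\sigma},\frac{4y}{3\sigma}]$, and*
$$T(x)\ge cB(\theta_x,x)\ge cy^{-1}e^{-2y^2/3}.$$

*(b) If $\sigma^2\ge CL$, then $T(x^+)\le n^{-5}$, and the sum of $T(x)$ over integers $x>x^+$ is at most $\sigma n^{-5}$.*

*Proof.* See Appendix A. □

## 3 The Max k-Armed Bandit Problem

**Definition (instance and strategy).** *An instance consists of a horizon $n$ and $k$ payoff distributions. A strategy chooses each pull from the earlier payoffs and its own random bits. We write $S_n$ for the expectation of its largest payoff.*

**Definition (benchmarks).** *Let $m_n^*$ be the largest expected maximum of $n$ draws from a single arm. Let $\mathrm{OPT}_h$ be the largest expected maximum attainable in $h$ pulls by a strategy that knows the distributions. The* regret *is $\mathrm{OPT}_n-S_n$.*

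Clearly $\mathrm{OPT}_n\ge m_n^*$. Call the largest payoff so far the *record*. With record $y$ and $h$ pulls left, the optimal expected final record $W_h(y)$ satisfies $W_0(y)=y$ and
$$W_{h+1}(y)=\max_i\mathbb E\,W_h(\max(y,X_i))=W_h(y)+\max_i\sum_{x>y}T_i(x)\big(W_h(x)-W_h(x-1)\big).\tag{3.1}$$
Each $W_h$ is nondecreasing, and $\mathrm{OPT}_h=W_h(0)$.

We assume that, for known $d$ and $s$,

1. every arm is $d$-local, and
2. every arm has variance at least $s^2$.

The first assumption can be checked from a heuristic's code. Suppose each constraint involves at most $\Delta$ variables and each variable occurs in at most $\Delta$ constraints. Allow any deterministic preprocessing, such as solving a relaxation. Give each variable a private seed, from which it draws an initial value. Then run $\ell$ synchronous rounds in which each variable updates from its seed and its neighbors' states. The number of satisfied constraints is $\Delta^{2\ell+1}$-local.

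The second assumption concerns only a second moment. For example, a uniformly random cut in a simple graph with $N$ edges has variance $N/4$. For fixed $d$ and variances of order $N$, our results allow horizons exponential in $N$.

## 4 An Asymptotically Optimal Strategy

Call an integer $J\ge2$ and an accuracy $\epsilon\in[1/n,1/4]$ *admissible* if
$$s^2\left(\frac{AL}{s^2}\right)^{(J+1)/2}\le\epsilon.\tag{4.1}$$
The left side equals $AL(AL/s^2)^{(J-1)/2}$, so admissibility implies $s^2\ge AL$. Put
$$t_0=\left\lceil\epsilon^{-2}A^J(1+L/J)^J\right\rceil,$$
and let $t$ be $t_0$ times the least odd integer that is at least $40L$.

**Strategy $\mathcal S(J,\epsilon)$:**

1. *(Exploration)* Pull each arm $t$ times, and compute the tail estimate $\bar T_i$ of §4.1. It is nonincreasing, takes values in $[0,1]$, and is eventually zero. With probability at least $1-n^{-5}$, all integers $x$ satisfy
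$$(1-\epsilon)T_i(x)\mathbf 1[x\le x_i^+]\le\bar T_i(x)\le(1+\epsilon)T_i(x).\tag{4.2}$$

2. *(Exploitation)* Solve (3.1) with $\bar T_i/(1+\epsilon)$ in place of $T_i$, obtaining functions $\bar W_h$. On each remaining pull, choose an arm that attains the maximum in this recursion at the current record.

**Theorem 1.** *Suppose all arms are $d$-local with variances in $[s^2,\sigma_{\max}^2]$. Let $(J,\epsilon)$ be admissible, and suppose $n'=\lfloor(1-4\epsilon)n\rfloor-kt\ge0$. Then $\mathcal S(J,\epsilon)$ satisfies*
$$S_n\ge\mathrm{OPT}_{n'}-\frac{\sigma_{\max}}n\qquad\text{and}\qquad\mathrm{OPT}_n-S_n\le26\,\sigma_{\max}\sqrt L\left(\epsilon+\frac{kt}n\right).$$

*Proof.* Let $Y$ be the record after exploration, let $h=n-kt$, and let $\Gamma=W_n(Y)-Y$. By Proposition 2(b), capping a payoff of arm $i$ at $\lfloor x_i^+\rfloor$ lowers its expectation by at most $\sigma_{\max}n^{-5}$.

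**Claim 1.** $(\mathbb E\Gamma^2)^{1/2}\le5\sigma_{\max}\sqrt L$.

*Proof of Claim 1.* Let $\mu^*$ be the largest mean. Capping all $n$ payoffs shows that
$$\Gamma\le\max(\mu^*-Y,0)+4\sigma_{\max}\sqrt L+\sigma_{\max}n^{-4}.$$
The record $Y$ is at least the first payoff of an arm with mean $\mu^*$. The first summand therefore has second moment at most $\sigma_{\max}^2$. □

**Claim 2.** Suppose (4.2) holds for all arms and $Y=y$. Then the conditional expectation of the final record is at least
$$y+(1-n^{-2})(W_{n'}(y)-y)-\sigma_{\max}n^{-4}.$$

*Proof of Claim 2.* The functions $\bar W_h$ are nondecreasing, and $T_i\ge\bar T_i/(1+\epsilon)$. By induction in (3.1), the strategy obtains at least $\bar W_h(y)$ in expectation.

Now consider weakened arms. With probability $2\epsilon$ a pull is *blank* and pays 0. Otherwise it pays the capped value of $X_i$. By (4.2), these arms have tails at most $\bar T_i/(1+\epsilon)$ on $x\ge1$. So, by the same induction, no player of the weakened arms obtains more than $\bar W_h(y)$. This includes a player who is shown the past blanks and uncapped values.

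Let such a player follow the optimal $n'$-pull strategy for the true arms, repeating each blank pull. By the Chernoff bound, more than $4\epsilon n$ blanks occur with probability at most $e^{-2\epsilon n/3}\le n^{-2}$, since $\epsilon n\ge\epsilon t\ge40L$. Otherwise the player completes all $n'$ pulls. The blanks are independent of the run being followed, and capping costs at most $\sigma_{\max}n^{-4}$ in total. □

**Claim 3.** $W_{n'}(y)-y\ge\frac{n'}n(W_n(y)-y)$.

*Proof of Claim 3.* A player who knows the distributions can run the optimal $n$-pull strategy, making real pulls at a uniformly random set of $n'$ steps and simulating the others. The run is independent of this set. So the first step with the largest payoff is real with conditional probability $n'/n$. □

Condition (4.2) fails for some arm with probability at most $n^{-4}$, and even then the final record is at least $Y$. Claims 1 and 2 and the Cauchy–Schwarz inequality give
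$$S_n\ge\mathbb EW_{n'}(Y)-10\sigma_{\max}\sqrt L\,n^{-2}-\sigma_{\max}n^{-4}\ge\mathbb EW_{n'}(Y)-\sigma_{\max}/n,$$
where the last step uses $n\ge t\ge40L$. The first assertion follows because $W_{n'}(Y)\ge\mathrm{OPT}_{n'}$. By Claim 3,
$$\mathbb EW_{n'}(Y)\ge\mathrm{OPT}_n-(1-n'/n)\mathbb E\Gamma.$$
The second assertion follows from Claim 1 and $1-n'/n\le5\epsilon+kt/n$. □

**Corollary 1.** *Suppose all arms are $d$-local with variance at least $s^2$.*

*(a) There is an absolute constant $a'$ with the following property. If $s^2\ge8AL$ and $n/k\ge\exp(a'\ln^2(dL))$, then Theorem 1 applies with $n'\ge(1-6L^{-2})n$ and gives regret at most $52\sigma_{\max}L^{-3/2}$.*

*(b) If $d$ and $k$ are fixed and $s^2/L\to\infty$, then regret $\sigma_{\max}n^{-1/3+o(1)}$ is attainable.*

*Proof.* For (a), take $\epsilon=L^{-2}$ and $J=1+\lceil\ln(AL^3)\rceil$. This pair is admissible and $\ln t=O(\ln^2(dL))$, so $kt/n\le L^{-2}$ for large $a'$. For (b), take $\epsilon=n^{-1/3}$ and the least admissible $J$. Then $J=o(L)$ and $t=n^{2/3+o(1)}$. □

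When all variances are $O(L)$, the regret in (a) is $O(1/L)$, a vanishing fraction of one constraint.

### 4.1 Estimating the Tail

Fix one arm with $\sigma\ge s$ and an admissible pair $(J,\epsilon)$. From $t_0$ draws, compute

- the empirical mean $\bar\mu$, variance $\bar\sigma^2$ and moment generating function $\bar M$;
- the degree-$J$ Taylor polynomial $\bar\Lambda$ of $\ln\bar M$ at 0; and
- for each $\tau\in\mathcal F_0$, the degree-$J$ Taylor polynomial $\bar R_\tau$ of $\bar M(w+\mathrm i\tau)/\bar M(w)$ at 0.

We need $\bar M$ to be accurate only on a small disc. The Taylor polynomials are then accurate on a larger disc, which determines the tail.

#### 4.1.1 Estimating $\Lambda$ and $R_\tau$

Let $K\ge10$ be a quantity of size $d^{O(1)}$, fixed in the proof of Lemma 2 independently of $A$. Put $\rho=3K\sqrt L/\sigma$. Since $\rho\le3K/\sqrt A$, we may assume $\rho\le\min(r/2,d^{-2})$.

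**Lemma 1.** *With probability at least $7/8$, we have $|\bar\mu-\mu|\le\sigma/10$, $|\bar\sigma-\sigma|\le\sigma/10$, and*
$$|\bar\Lambda(w)-\Lambda(w)|\le\epsilon',\qquad|\bar R_\tau(w)-R_\tau(w)|\le\epsilon'$$
*for all $|w|\le\rho$ and $\tau\in\mathcal F_0$, where $\epsilon'=C\epsilon/A$.*

*Proof.* Let $\rho_1=\sqrt{\min(J,L)}/\sigma$. For $|w|=2\rho_1$, Proposition 1(a) gives $\mathbb E|e^{w(X-\mu)}|^2\le e^{10J}$. The analytic function
$$e^{-\mu w}\big(\bar M(w+\mathrm i\tau)-M(w+\mathrm i\tau)\big)$$
therefore has expected modulus at most $e^{5J}/\sqrt{t_0}$ on that circle. By Cauchy's formula, its maximum modulus on $|w|\le\rho_1$ is at most twice its average modulus on the circle. Also, $|e^{-\mu w}M(w)|\ge e^{-J}$ for $|w|\le\rho_1$.

By Markov's inequality, with probability at least $7/8$,
$$|\bar M(w+\mathrm i\tau)-M(w+\mathrm i\tau)|\le\eta|M(w)|,\qquad\eta=16d^2e^{6J}/\sqrt{t_0},$$
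for all $|w|\le\rho_1$ and $\tau\in\mathcal F_0$. Since $t_0\ge A^J$, we have $\eta\le1/100$.

On this event, $\ln\bar M-\Lambda$ and $\bar M(\cdot+\mathrm i\tau)/\bar M-R_\tau$ are analytic and bounded by $3\eta$ on $|w|\le\rho_1$. The second bound uses Proposition 1(c). Their $j$th Taylor coefficients are thus at most $3\eta\rho_1^{-j}$ in modulus. The cases $j=1,2$ give the bounds on $\bar\mu$ and $\bar\sigma$.

On $|w|\le\rho$, the errors in the coefficients up to degree $J$ contribute at most
$$6\eta(\rho/\rho_1)^J\le96d^2\epsilon\,(9e^{12}K^2/A)^{J/2}\le C\epsilon/A.$$

It remains to bound the omitted terms. By Proposition 1, both $\Lambda(w)-\mu w$ and $R_\tau(w)$ are bounded by $\sigma^2$ on $|w|\le r$. Their terms of degree above $J$ contribute at most
$$2\sigma^2(\rho/r)^{J+1}\le2\sigma^2(CL/\sigma^2)^{(J+1)/2}\le C\epsilon/A,$$
by (4.1) and $\sigma\ge s$. □

#### 4.1.2 From Generating Functions to Tails

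For integer $x$, define $\bar T(x)$ by cases.

1. If $x\le\bar\mu+3\bar\sigma$, use the fraction of draws that are at least $x$.
2. If $x>\bar\mu+5\bar\sigma\sqrt L$, use 0.
3. Otherwise, let $\bar\theta$ minimize $\bar\Lambda(\theta)-\theta x-\ln\theta$ over $[1/\bar\sigma,\,9\sqrt L/\bar\sigma]$. With $u_0=K\sqrt L/\bar\sigma$ and $w=\bar\theta+\mathrm iu$, use
$$\operatorname{Re}\sum_{\tau\in\mathcal F_0}\frac1{2\pi}\int_{-u_0}^{u_0}e^{\bar\Lambda(w)}\bar R_\tau(w)\frac{e^{-(w+\mathrm i\tau)x}}{1-e^{-(w+\mathrm i\tau)}}\,du.$$

**Lemma 2.** *With probability at least $3/4$, $\bar T$ satisfies (4.2).*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, all empirical tail frequencies have error at most $2/\sqrt{t_0}\le2\epsilon/A$, with probability at least $7/8$. Assume this event and that of Lemma 1.

In case 1 we have $x\le\mu+4\sigma$. So $T(x)\ge c$ by Proposition 2(a), and the error is at most $\epsilon T(x)$. In case 2 we have $x>x^+$, so (4.2) holds.

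In case 3, $x=\mu+y\sigma$ with $2.6\le y\le6\sqrt L$. By Proposition 2(a), $\theta_x$ lies in the interval over which we minimize. Hence
$$B(\bar\theta,x)\le e^{2\epsilon'}B(\theta_x,x)\le CT(x).\tag{4.3}$$
Summing the Fourier inversion formula over all values at least $x$ gives
$$T(x)=\frac1{2\pi}\int_0^{2\pi}M(\bar\theta+\mathrm i\tau)\frac{e^{-(\bar\theta+\mathrm i\tau)x}}{1-e^{-(\bar\theta+\mathrm i\tau)}}\,d\tau.$$
The denominator has modulus at least $\bar\theta/2$. The windows of radius $u_0$ around the points of $\mathcal F_0$ are disjoint modulo $2\pi$.

By Proposition 1(b) and (4.3), the integral outside the windows has modulus at most
$$\frac{CM(\bar\theta)e^{-\bar\theta x}}{\bar\theta}\int_{|u|>u_0}e^{-c\sigma^2u^2}du\le Cn^{-cK^2}T(x).$$
The constants here do not depend on $K$. Fix $K=d^{O(1)}$ so that this bound is at most $T(x)/(2n)\le\epsilon T(x)/2$.

Inside the windows, $|w|\le\rho$. Lemma 1 and Proposition 1(b,c) give
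$$|e^{\bar\Lambda(w)}\bar R_\tau(w)-M(w+\mathrm i\tau)|\le4\epsilon'|M(w)|\le4\epsilon'M(\bar\theta)e^{-c\sigma^2u^2}.$$
The resulting error is at most $C\epsilon'B(\bar\theta,x)$. By (4.3) and the choice of $A$, this is at most $\epsilon T(x)/2$. □

**Theorem 2.** *Let $X$ be $d$-local with variance at least $s^2$, let $(J,\epsilon)$ be admissible, and let $\delta\in(0,1)$. For any odd $m\ge8\ln(1/\delta)$, $mt_0$ draws suffice to obtain an estimate satisfying (4.2) with probability at least $1-\delta$. In particular, its relative error is then at most $\epsilon$ wherever $T(x)\ge1/n$.*

*Proof.* Take the pointwise median of $m$ independent estimates. By Hoeffding's inequality, a majority satisfy (4.2) with probability at least $1-e^{-m/8}$, and then so does the median. Now replace $\bar T(x)$ by $\min(1,\max_{y\ge x}\bar T(y))$. This preserves (4.2) and gives the form required in step 1 of the strategy. The last assertion follows from Proposition 2(b). □

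## 5 Lower Bounds

Our hard instances perturb the binomial law $P=\mathrm{Bin}(N,\frac12)$. Let $X$ count the entries $+1$ in a vector $z\in\{\pm1\}^N$. Under the uniform law on $z$, define the normalized Krawtchouk polynomials
$$\kappa_l(x)=\mathbb E[z_1\cdots z_l\mid X=x].$$
The sum of all multilinear monomials of degree $l$ equals $\binom Nl\kappa_l(X)$. So the $\kappa_l$ are orthogonal under $P$, with squared norms $1/\binom Nl$.

Now give $z$ a multilinear density $f$ relative to the uniform law, and write $f(y,\dots,y)=\sum_lf_ly^l$. The law $Q$ of $X$ satisfies
$$\frac{Q(x)}{P(x)}=\sum_lf_l\kappa_l(x),\qquad\chi^2:=\chi^2(Q\|P)=\sum_{l\ge1}f_l^2\Big/\binom Nl.\tag{5.1}$$
We also use the standard bound on total variation distance
$$\mathrm{TV}(P^{\otimes\ell},Q^{\otimes\ell})\le\tfrac12\sqrt{e^{\ell\chi^2}-1}.\tag{5.2}$$

### 5.1 The Variance Condition

**Theorem 3.** *For all sufficiently large $n$, all $k\ge2$ and every strategy, there is an instance with 3-local arms, each of variance $\frac34\lceil\log_8n\rceil$, on which $S_n\le m_n^*-10^{-3}$.*

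*Proof.* Let $m=\lceil\log_8n\rceil$, $N=3m$ and $H=2^N$, so that $H/8<n\le H$. For $b\in\mathbb Z/m\mathbb Z$, take independent uniform signs $\omega_b,z_{b,2},z_{b,3}$ and uniform bits $e_b\in\{0,1\}$. Put
$$z_{b,1}=\omega_b\,\omega_{b+1}\,z_{b,2}^{e_b}.$$
Treating $(z_{b,2},e_b)$ as one seed makes $X$ 3-local. Given the $e_b$, the vector $z$ is uniform subject to $\prod_bz_{b,1}z_{b,2}^{e_b}=1$. Its density is therefore
$$f(z)=1+\prod_bz_{b,1}\frac{1+z_{b,2}}2.$$
It follows that $Q(N)=2/H$ and $Q(N-1)=N/H$, whereas $P(N)=1/H$. For $m\ge3$, both laws have variance $N/4$.

**Claim 1.** $\chi^2\le2/H$ for large $m$.

*Proof of Claim 1.* The nonconstant coefficients are $f_{m+l}=2^{-m}\binom ml$. So (5.1) gives
$$\chi^2\le2^{-m}\max_l\binom ml\Big/\binom{3m}{m+l}.$$
Passing from $l$ to $l+1$ multiplies this ratio by $\frac{(m-l)(m+l+1)}{(l+1)(2m-l)}$, which is at least 1 exactly when $m-l\ge l+1$. The maximum is thus at the center, where Stirling's formula gives $(\sqrt3+o(1))4^{-m}$. □

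Let $\ell=\lfloor H/20\rfloor\le n$. When all arms have law $P$, some arm receives at most $\ell/2$ of the first $\ell$ pulls in expectation. Change its law to $Q$. The distance in (5.2) is below $0.17$, so this arm now receives at most $0.67\ell$ of those pulls in expectation.

The payoff $N$ therefore appears in the first $\ell$ pulls with probability at most $1.67\ell/H<0.084$. Each later pull pays $N$ with conditional probability at most $2/H$. Thus
$$S_n\le N-0.916\,(1-2/H)^{n-\ell}.$$
Pulling only the $Q$ arm gives
$$m_n^*\ge N-(1-2/H)^n-N(1-N/H)^n\ge N-0.905\,(1-2/H)^{n-\ell}-o(1).$$
The difference is at least $0.011e^{-2}-o(1)>10^{-3}$. □

### 5.2 The Number of Pulls per Arm

Let $A_0$ be a sufficiently large absolute constant, and let $c_0=e^{-26}/80$.

**Lemma 3.** *Let $n$ be large, $s^2\ge A_0L$, and $j$ an integer with $2\le j\le L/4$. Let $0<\lambda\le4s^2(c_0L/s^2)^{j/2}$. Then there are an $N\in[4s^2,5s^2]$ and a 2-local law $Q$ on $\{0,\dots,N\}$, with variance in $[s^2,2s^2]$, such that*
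$$\chi^2\le2e^2\lambda^2(4j/L)^j.$$
*Moreover, with $x_0=\lceil(N+\sqrt{NL})/2\rceil$, we have $T_P(x_0)\ge n^{-3/4}$ and*
$$T_Q(x)\ge(1+\lambda)T_P(x)-n^{-3}\quad\text{for all }x\ge x_0.$$

*Proof.* See Appendix A. □

**Theorem 4.** *For every constant $A'\ge A_0$ there is a $b>0$ with the following property. If $n$ is large and $n/k\le\exp(b(\ln L)^2)$, then every strategy has $S_n\le m_n^*-0.04$ on some instance with 2-local arms whose variances lie in $[A'L,2A'L]$.*

*Proof.* Apply Lemma 3 with $s^2=A'L$, $\lambda=1$ and $j=\lfloor2\ln L/\ln(A'/c_0)\rfloor$. Then $\chi^2\le\exp(-2b(\ln L)^2)$ for some $b>0$ depending only on $A'$.

Let $\ell=\lceil Ln/k\rceil$. When all arms have law $P$, some arm is pulled more than $\ell$ times with probability at most $1/L$. Change its law to $Q$. Since $\ell\chi^2\to0$, (5.2) lets us couple the two runs so that they agree with probability $1-o(1)$.

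An expected maximum is the sum over $x=1,\dots,N$ of the probability of reaching level $x$. We compare the strategy with the $Q$ arm, level by level.

For $x<x_0$, the $Q$ arm reaches $x$ with probability at least $1-\exp(-n^{1/4})$. For $x\ge x_0$, every pull reaches $x$ with conditional probability at most $T_Q(x)+n^{-3}$. So the strategy gains at most $n^{-2}$ at any level, and $o(1)$ in total.

Let $x_1\ge x_0$ be the largest integer with $T_P(x_1)\ge1/n$, and let $g=nT_P(x_1)$. Hoeffding's inequality gives $x_1\le0.6N$. Hence $P(x_1)\le2P(x_1+1)$, and so $1\le g\le3$. By the coupling, the strategy reaches $x_1$ with probability $1-e^{-g}+o(1)$. The $Q$ arm reaches it with probability at least $1-e^{-2g}-o(1)$. The loss at this level is at least $e^{-3}-e^{-6}-o(1)$, and $e^{-3}-e^{-6}>0.047$. □

**Theorem 5.** *Let $n,s,j$ be as in Lemma 3, and let $\epsilon\in[1/n,1/4]$ satisfy $\epsilon\le s^2(c_0L/s^2)^{j/2}$. Suppose that, on every 2-local payoff of variance at least $s^2$, an estimator has relative error at most $\epsilon$ wherever $T(x)\ge1/n$, with probability at least $3/4$. Then its sample size is at least*
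$$\frac1{400\,\epsilon^2}\left(\frac L{4j}\right)^j.$$

*Proof.* Take $\lambda=4\epsilon$ in Lemma 3. Then $T_Q(x_0)\ge(1+4\epsilon-n^{-2})T_P(x_0)$, so $(1-\epsilon)T_Q(x_0)>(1+\epsilon)T_P(x_0)$. The estimator therefore distinguishes $P$ from $Q$ with both error probabilities at most $1/4$. By (5.2), it needs at least $(\ln2)/\chi^2$ draws. □

**Corollary 2.** *Fix $d$ and $\beta>1$, let $J=\lfloor2\beta/(\beta-1)\rfloor$, and fix $0<\epsilon\le c_0^{J/2}$. As $n\to\infty$, the estimation task of Theorem 5 over $d$-local payoffs of variance at least $L^\beta$ has sample complexity $\Theta(L^J/\epsilon^2)$.*

*Proof.* With $s^2=L^\beta$, the left side of (4.1) tends to 0, while $s^2(c_0L/s^2)^{J/2}\ge c_0^{J/2}$. Apply Theorems 2 and 5. □

## 6 Conclusions

For local heuristics with fixed $d\ge3$, the max $k$-armed bandit problem has a threshold at variance of order $\ln n$. Above it, quasi-polylogarithmically many pulls per arm suffice to compete with the best adaptive strategy. Below it, two arms can already force constant regret.

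We have located the threshold only up to a factor $d^{O(1)}$, and our constants are far too large for practical use. We count pulls and have not optimized computation. The results also do not cover heuristics whose decisions form long sequential chains, since these are not $d$-local for any small $d$.

## Appendix A

### Proof of Proposition 1

Let $\gamma=d^{-7}$ and $r_0=\gamma/12$. Write $\langle F\rangle_w=\mathbb E[Fe^{wX}]/M(w)$. The first claim uses the deletion induction familiar from the Lovász local lemma; see [19].

**Claim 1.** For $|w|\le r_0$, we have $M(w)\ne0$. If $F$ is a bounded function of $m$ seeds, then $|\langle F\rangle_w|\le e^{m/d^6}\mathbb E|F|$.

*Proof of Claim 1.* For a set $\mathcal B$ of terms, let $Z_{\mathcal B}(F)=\mathbb E[F\prod_{b\in\mathcal B}e^{wY_b}]$. We show by induction on $|\mathcal B|$ that $Z_{\mathcal B}(1)\ne0$, and that
$$|Z_{\mathcal B}(F)|\le e^{\gamma\nu}\,\mathbb E|F|\,|Z_{\mathcal B}(1)|$$
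whenever at most $\nu$ terms of $\mathcal B$ read a seed of $F$. The empty case is immediate.

For $b\in\mathcal B$ and $\mathcal B'=\mathcal B\setminus\{b\}$,
$$Z_{\mathcal B}(F)=Z_{\mathcal B'}(F)+(e^w-1)Z_{\mathcal B'}(FY_b).$$
At most $d^2$ terms read a seed of $Y_b$. Put $q=|e^w-1|e^{\gamma d^2}\le\gamma/3$. Taking $F=1$ gives $|Z_{\mathcal B}(1)|\ge(1-q)|Z_{\mathcal B'}(1)|>0$.

If no term of $\mathcal B$ reads a seed of $F$, the bound follows from independence. Otherwise choose such a term as $b$. Then
$$|Z_{\mathcal B}(F)|\le e^{\gamma(\nu-1)}(1+q)\,\mathbb E|F|\,|Z_{\mathcal B'}(1)|.$$
Since $(1+q)/(1-q)\le e^{3q}\le e^\gamma$, the induction is complete. Finally, take all terms and $\nu=dm$. □

Call two seeds adjacent if some term reads both. The closed neighborhood $\mathcal N(v)$ has at most $d^2$ seeds, and a ball of radius 3 has at most $d^6$.

Let $U'$ be an independent copy of the seeds, and let $D_v$ be the decrease in $X$ when $U_v$ is replaced by $U'_v$. It is an integer with $|D_v|\le d$. In the orthogonal decomposition $X=\sum_SX_S$ over sets of seeds [11], we have $\frac12\mathbb ED_v^2=\sum_{S\ni v}\mathbb EX_S^2$. Only sets with $|S|\le d$ occur, so
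$$2\sigma^2\le\sum_v\mathbb ED_v^2\le2d\sigma^2.\tag{A.1}$$

Changing the seeds from $U'$ to $U$ one at a time gives
$$X(U)=X(U')+\sum_vg_v.\tag{A.2}$$
Each $g_v$ has the same law as $D_v$. For fixed $U'$, it depends only on the seeds in $\mathcal N(v)$.

*Part (a).* Fix $U'$. By (A.2) and Claim 1,
$$|\Lambda'(w)-\mu|=\Big|\sum_v\big(\langle g_v\rangle_w-\mathbb Eg_v\big)\Big|\le4\sum_v\mathbb E|g_v|.$$
Average over $U'$, and use $|D_v|\le D_v^2$ and (A.1). This gives $|\Lambda'(w)-\mu|\le8d\sigma^2$ for $|w|\le r_0$. Cauchy's estimate then gives $|\Lambda'''|\le C\sigma^2$ for $|w|\le r_0/2$. Since $\Lambda''(0)=\sigma^2$, part (a) holds on a disc of radius $d^{-O(1)}$.

*Part (b).* Define $V(\tau)=\sum_v\mathbb E[1-\cos(\tau D_v)]$.

**Claim 2.** For real $\tau$ and real $|\theta|\le r_0$, we have $|R_\tau(\theta)|\le\exp(-V(\tau)/(16d^6))$.

*Proof of Claim 2.* Color the seeds with $d^6$ colors so that seeds of one color are at distance at least 4. Some color class $I$ contributes at least $V(\tau)/d^6$ to $V(\tau)$.

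Under $\mathbb P_\theta$, condition on all seeds outside the blocks $\mathcal N(v)$, $v\in I$. No term reads from two blocks. So the blocks are conditionally independent, and $X$ is a constant plus $\sum_{v\in I}X^{(v)}$, where $X^{(v)}$ is the sum of the at most $d^3$ terms reading block $\mathcal N(v)$.

Each block has conditional density at least $e^{-r_0d^3}\ge\frac12$ relative to its original law. The same lower bound holds for the density of $U_v$ given all other seeds.

Given all seeds except $v$, let $\phi_v$ be the expectation of $e^{\mathrm i\tau X^{(v)}}$ under $\mathbb P_\theta$, and let $\psi_v$ be the expectation of $1-\cos(\tau D_v)$ under $\mathbb P$. Writing $|\phi_v|^2$ with two independent copies of $U_v$ gives $1-|\phi_v|^2\ge\psi_v/4$. Thus $|\phi_v|\le1-\psi_v/8$.

The function $\psi_v$ depends only on the block. Averaging over the block therefore bounds its conditional characteristic function by $1-\mathbb E\psi_v/16$ in modulus. Multiply over $v\in I$ and remove the conditioning. □

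For integers $|h|\le d$,
$$1-\cos(\tau h)\ge\frac2{\pi^2}\operatorname{dist}(\tau h,2\pi\mathbb Z)^2\ge\frac2{\pi^2}h^2\operatorname{dist}(\tau,\mathcal F)^2.$$
Together with (A.1) and Claim 2, this proves (b).

*Part (c).* Fix $\tau\in\mathcal F$ and write $V=V(\tau)$. We show that the same quantity $V$ that forces decay on the real axis also limits growth off it.

**Claim 3.** For complex $|w|\le r_0$, we have $|R_\tau(w)|\le e^{2dV}$.

*Proof of Claim 3.* The number $e^{\mathrm i\tau D_v}$ is a root of unity of order at most $d$. Its distance from 1 is therefore either 0 or at least $4/d$, and so
$$|e^{\mathrm i\tau D_v}-1|\le\tfrac d2\big(1-\cos(\tau D_v)\big).$$
Put $h_v=e^{\mathrm i\tau g_v}-1$. By averaging, we can fix $U'$ so that $\sum_v\mathbb E|h_v|\le dV/2$. By (A.2),
$$|R_\tau(w)|=\Big|\Big\langle\prod_ve^{\mathrm i\tau g_v}\Big\rangle_w\Big|.$$

Expand the product as follows. Take the first factor that is neither expanded nor frozen, and write it as $1+h_v$. In the summand containing $h_v$, freeze all unexpanded factors indexed by seeds within distance 2 of $v$. Repeat in both summands.

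The result is a sum of functions $F_S$, indexed by the distinct sets $S$ of seeds at which $h_v$ was chosen. The seeds in $S$ are at pairwise distance at least 3, so their $h_v$ are independent. Frozen factors have modulus 1, so $\mathbb E|F_S|=\prod_{v\in S}\mathbb E|h_v|$. Also, $F_S$ depends only on the at most $d^6|S|$ seeds within distance 3 of $S$. Claim 1 gives
$$|R_\tau(w)|\le\sum_Se^{|S|}\prod_{v\in S}\mathbb E|h_v|\le\exp\Big(e\sum_v\mathbb E|h_v|\Big)\le e^{2dV}.\qquad\square$$

We now apply the two-constants theorem [16] on each half of the disc $|w|\le r_0$. It says that if an analytic function has log-modulus at most $p$ on the semicircle and at most $q$ on the diameter, then its log-modulus at $w$ is at most $\omega p+(1-\omega)q$. Here
$$\omega=\frac2\pi\left|\arg\frac{r_0+w}{r_0-w}\right|\le\frac{2|w|}{r_0}$$
is the harmonic measure of the semicircle. By Claims 2 and 3,
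$$\ln|R_\tau(w)|\le V\left(2d\omega-\frac{1-\omega}{16d^6}\right).$$
This is nonpositive for $|w|\le r_0/(128d^7)$, whatever the value of $V$. Taking $r$ to be the smallest of the radii obtained completes the proof. □

### Proof of Proposition 2

*Part (a).* On $[0,r]$ we have $\frac34\sigma^2\le\Lambda''\le\frac54\sigma^2$. This gives the existence and location of $\theta=\theta_x$, and also
$$\Lambda(\theta)-\theta x\ge\tfrac38\sigma^2\theta^2-\theta y\sigma\ge-\tfrac23y^2.$$
It remains to show that $T(x)\ge cB(\theta,x)$.

Under $\mathbb P_\theta$, $X$ has mean $x$ and variance $\Lambda''(\theta)$. By the bound on $\Lambda'''$, its standardized characteristic function $\varphi$ satisfies
$$|\varphi(u)-e^{-u^2/2}|\le C\sigma^{-1}|u|^3e^{-u^2/4}\qquad(|u|\le c\sigma).$$
Esseen's smoothing inequality [12, §XVI.3] bounds the Kolmogorov distance to the standard normal law by
$$\frac1\pi\int_{-H}^H\frac{|\varphi(u)-e^{-u^2/2}|}{|u|}\,du+O(1/H).$$
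With $H=c\sigma$, this is at most $C/\sigma$. Since $\sigma\theta\ge4/5$, we obtain
$$\mathbb P_\theta[x\le X\le x+1/\theta]\ge\frac c{\sigma\theta}-\frac C\sigma.$$
The second term is at most half the first, provided the constant in the hypothesis $y\le c\sigma$ is small enough. Finally,
$$T(x)\ge e^{-1}M(\theta)e^{-\theta x}\,\mathbb P_\theta[x\le X\le x+1/\theta]\ge cB(\theta,x).$$

*Part (b).* Take $\theta=2\sqrt L/\sigma\le r$. The Chernoff bound and Proposition 1(a) give $T(x)\le n^{-5}e^{-\theta(x-x^+)}$. The sum over integers $x>x^+$ is at most $2n^{-5}/\theta\le\sigma n^{-5}$. □

### Proof of Lemma 3

Let $m=\lceil4s^2/j\rceil$, $N=mj$ and $v_0=\sqrt{L/N}$. Define $\alpha>0$ by $\lambda=m(\alpha v_0/2)^j$. The bound on $\lambda$, with $N\le5s^2$ and $j\le2^j$, gives $\alpha\le e^{-13}$.

Factor $1+y^j=\prod_\zeta(1+\zeta y)$. The numbers $\zeta$ have modulus 1 and form a set closed under conjugation. For each real $\zeta$, take one sign $z$ with density $1+\alpha\zeta z$. For each conjugate pair, take two signs with the positive joint density
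$$1+\alpha(\operatorname{Re}\zeta)(z+z')+\alpha^2zz'.$$
Make these choices independently, and repeat the whole construction $m$ times.

The resulting payoff is 2-local, and $f(y,\dots,y)=(1+\alpha^jy^j)^m$. Its variance is $N/4$ if $j\ge3$, and $(1+\alpha^2)N/4$ if $j=2$.

The degree-$jl$ contribution to $\chi^2$ in (5.1) is
$$q_l=\binom ml^2\alpha^{2jl}\Big/\binom{mj}{jl}\le(e^2\alpha^{2j})^l(l/m)^{(j-2)l}.$$
Here we used $\binom ml\le(em/l)^l$ and $\binom{mj}{jl}\ge(m/l)^{jl}$. Since $(l/m)^l\le2^{l-1}/m$, summing a geometric series gives
$$\chi^2\le2e^2\alpha^{2j}m^{2-j}=2e^2\lambda^2(4j/L)^j.$$

We also have $q_l\le(e\alpha^2)^{jl}\le e^{-25jl}$. So the terms of $Q/P$ of degree above $L/4$ have total squared $L^2(P)$ norm at most $n^{-6}$. By Cauchy–Schwarz, they change the probability of any event by at most $n^{-3}$.

For the remaining terms, let $x\ge x_0$ and $v=(2x-N)/N\ge v_0$. Multiplying $z_1\cdots z_l$ by $\sum_bz_b$ gives
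$$Nv\,\kappa_l=l\,\kappa_{l-1}+(N-l)\kappa_{l+1},\qquad\kappa_0=1,\quad\kappa_1=v.$$
For $l\le L/4\le Nv^2/4$, induction yields $\kappa_{l+1}\ge(v/2)\kappa_l>0$. The terms of degree at most $L/4$ are therefore nonnegative at $x$, and their sum is at least $1+m(\alpha v_0/2)^j=1+\lambda$. This proves the bound on $T_Q$.

Finally, Proposition 2(a) with $d=2$ and $y=\sqrt L$ gives $T_P(x_0)\ge cn^{-2/3}/\sqrt L\ge n^{-3/4}$ for large $n$. □
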